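# OPTIMAL LOCAL SCREENING FOR GENERALIZED GRAPH LAPLACIAN LEARNING FROM CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Soft-thresholding shrinks the generalized graph Laplacian (GGL) problem by proving, from one entry of the data, that an edge is absent. We determine how much more a whole principal submatrix can prove about an edge when the other variables, and their number, are unknown. We consider correlation matrices and a penalty $0<\alpha<1/2$, or $\alpha=0$ without structural constraints. We show that the supremum of the edge weight is determined exactly by placing the observed variables on a circle. Consequently, the path-product test is the strongest safe rule of this kind, although it can keep every pair when the learned graph is a cycle. For the edges that it keeps, we obtain the best possible weight bound. Checking a bound of at most half the two-variable bound takes one shortest-path computation. For any fixed rational fraction strictly between one half and one, the check is NP-hard, already for $\alpha=0$.

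***Index Terms*—** Graph learning, generalized graph Laplacian, safe screening, inverse M-matrix, lower bound

## 1. INTRODUCTION

A graph on $n$ variables has quadratically many candidate edges, and a learned graph usually keeps few of them. It is therefore useful to discard candidates before running a solver. Such a screening step is called *safe* if it never discards an edge of the solution.

We study safe screening for the *generalized graph Laplacian* (GGL) problem [3]. Throughout, $C$ is a correlation matrix with off-diagonal entries below 1, $A$ is a symmetric 0/1 connectivity matrix, and $\alpha\ge0$. The problem is

$$\begin{aligned}\min_{X\succ0}\quad&\operatorname{tr}(CX)-\log\det X+\alpha\sum_{k\ne l}|X_{kl}|\\ \text{s.t.}\quad&X_{kl}\le0,\ \text{ and }X_{kl}=0\text{ if }A_{kl}=0\quad(k\neq l).\end{aligned}\tag{O}$$

We denote its solution by $X^*$ and call $-X^*_{ij}$ the weight of the edge $ij$. The soft-thresholded data are

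$$r_{kl}=A_{kl}\max\{C_{kl}-\alpha,0\},\qquad k\ne l.$$

Deng and So [2, Thm. 1] showed that pairs with $r_{ij}=0$ can be removed, and reported that this accelerates their proximal point algorithm. A similar test appears in [7], and the unpenalized estimator was studied in [9]. Lauritzen, Uhler and Zwiernik [5] used the path-product property of inverse M-matrices [4] to discard a pair whose correlation is explained by a path in the maximum spanning forest. We call the version that allows any path the *path-product test*. For the remaining pairs, the two-variable bound $-X^*_{ij}\le r_{ij}/(1-r_{ij}^2)$ is available; see Pavez [6]. Wang, Ying and Palomar [10] showed that bridges attain it.

These tests and the two-variable bound are *local*: they inspect a principal submatrix, and their conclusions hold whatever the other variables are. One might hope for ever stronger local rules based on partial correlations, parallel paths, or solutions of subproblems.

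To settle this, define an *extension* of $(C,A)$ to be any instance of (O), with the same $\alpha$, that contains $(C,A)$ as a principal block. For a fixed pair $ij$, let

$$w^*=\sup\{-X^*_{ij}: X^*\text{ solves an extension of }(C,A)\}.$$

Thus $w^*$ is the best bound that any local rule can derive from the block, and the pair can be discarded exactly when $w^*=0$. Rules that use the absence of further variables, such as the decomposition in [10], are outside this class. Our upper bounds on $w^*$ hold for all $\alpha$ and $A$. The matching constructions assume

$$0<\alpha<\tfrac12,\qquad\text{or}\qquad\alpha=0\text{ and }A_{kl}=1\text{ for all }k\ne l.\tag{H}$$

We make two contributions. 1) Under (H), we characterize $w^*$ exactly. This gives the optimal refinement of the two-variable bound and proves that no local rule discards a pair that the path-product test keeps. 2) We show that the optimal test is a shortest-path computation for bounds up to half the two-variable bound, and that for $\alpha=0$ it is NP-hard beyond that point. All proofs are in the appendix.

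## 2. CIRCLE COMPARISON TECHNIQUE

An *M-matrix* is here a symmetric positive definite matrix $X$ with nonpositive off-diagonal entries. Its inverse $\Sigma$ is nonnegative, and $\Sigma_{kl}>0$ exactly when $k$ and $l$ are connected in the graph of $X$ [1]. We call $X$ *normalized* if $\Sigma$ has unit diagonal. In that case

$$\Sigma_{lm}\ge\Sigma_{lk}\Sigma_{km},\tag{1}$$

because for $l,m\ne k$ the difference is an entry of the inverse of the M-matrix obtained by deleting row and column $k$ of $X$.

Problem (O) has a unique solution. It is the normalized M-matrix $X$ whose inverse satisfies

$$\Sigma_{kl}\ge r_{kl}\ \ (k\ne l),\quad\text{with equality whenever }X_{kl}<0.\tag{2}$$

Our comparison models live on a circle. For $t>0$, put $K(s)=\cosh(t-s)/\cosh t$.

**Lemma 1.** *Let $s_1,\dots,s_n\in[0,2t)$, $n\ge2$, be distinct points on a circle of length $2t$. Then $[K(|s_k-s_l|)]$ is the inverse of a normalized M-matrix $P$. It is obtained by adding, for each arc of length $h$ between neighboring points, the block*

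$$\frac{\coth t}{2\sinh h}\begin{pmatrix}\cosh h&-1\\-1&\cosh h\end{pmatrix}$$

*at the endpoints of that arc.*

If $r_{ij}=0$, then $w^*=0$ by (2). From now on, let $r=r_{ij}>0$ and $\varphi=r/(1-r^2)$. For $0\le w<\varphi$, define $L>0$ and a function $F_w$ on $[0,1]$ by

$$\cosh L=r+\frac1{2(\varphi-w)},\qquad F_w(x)=\frac{\sinh(L(1-x))+r\sinh(Lx)}{\sinh L}.\tag{3}$$

Then $F_w(0)=1$, $F_w(1)=r$ and $F_0(x)=r^x$. For $0<x<1$, the value $F_w(x)$ is strictly decreasing in $w$, since $L$ increases with $w$ and $\sinh(Lx)/\sinh L$ decreases with $L$.

When $w>0$ we have $e^{-L}<r$, so we can define $t>0$ by $\tanh t=(\cosh L-r)/\sinh L$. With $g=2t-L$, the appendix verifies that $g>0$ and

$$F_w(x)=K(Lx),\qquad w=\frac{\coth t}{2\sinh g},\qquad\varphi-w=\frac{\coth t}{2\sinh L}.\tag{4}$$

Thus $i$ and $j$ cut the circle into two arcs. The arc of length $g$ is an edge of weight $w$, and the arc of length $L$ holds all other variables. The next theorem shows that such a circle dominates every model containing this edge.

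**Theorem 1.** *Let $X$ be a normalized M-matrix with $\Sigma_{ij}=r$ and $X_{ij}\le-w$, where $0<w<\varphi$. Then there are $x_k\in[0,1]$, with $x_i=0$ and $x_j=1$, such that*

$$\Sigma_{kl}\le F_w(|x_k-x_l|)\quad\text{for all }k,l.$$

*The inequality is strict if $|x_k-x_l|=1$ and $\{k,l\}\ne\{i,j\}$.*

## 3. OPTIMAL LOCAL SCREENING METHOD

To show that Theorem 1 loses nothing, we turn a comparison model into the solution of an extension. The extended data must remain a correlation matrix, and we place no structural constraints on the new variables.

**Lemma 2.** *Assume (H). Let $P$ be a normalized M-matrix whose inverse satisfies $\Sigma_{kl}\ge r_{kl}$ for all $k\ne l$ and $\Sigma_{ij}=r$. For every $w\in[0,-P_{ij}]$, some extension has $X^*_{ij}=-w$. It allows every pair involving a new variable, and its data are positive definite if $C$ is.*

Call $x\in[0,1]^n$ a *$w$-layout* if $x_i=0$, $x_j=1$ and

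$$F_w(|x_k-x_l|)>r_{kl}\quad\text{for every pair }\{k,l\}\ne\{i,j\}.\tag{5}$$

**Theorem 2.** *Let $0\le w<\varphi$.*

*(a) If $w^*>w$, then a $w$-layout exists.*

*(b) Under (H), the converse holds, and every value in $[0,w^*)$ is the weight of $ij$ in some extension.*

*(c) Under (H), if (5) holds with slack $\gamma>0$, then $O(n^2)$ added variables suffice to obtain a weight above $w$. The constant depends only on $\alpha,r,w,\gamma$ and $\max_{k\ne l}C_{kl}$.*

The case $w=0$ shows exactly how far soft-thresholding can be improved by local rules.

**Corollary 1.** *Assume (H). The pair $ij$ is a non-edge in every extension if and only if $r_{ij}=0$ or some path from $i$ to $j$ with at least two edges satisfies $\prod_{kl\in\mathrm{path}}r_{kl}\ge r_{ij}$.*

In particular, many parallel paths certify an absent edge only if one of them does so alone.

## 4. COMPLEXITY ANALYSIS

Finding a layout is easy as long as $F_w$ is monotone, which holds for $w\le\varphi/2$.

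**Algorithm 1** Local weight test

1. Input: the block $(r_{kl})$, the pair $ij$, and $w\in[0,\varphi/2]$.
2. Give each pair $\{k,l\}\ne\{i,j\}$ with $r_{kl}\ge r$ the length $\ell_{kl}=F_w^{-1}(r_{kl})$. Delete all other pairs.
3. Compute the shortest-path distance $d(i,j)$.
4. If $d(i,j)\le1$, certify that $-X^*_{ij}\le w$.

**Theorem 3.** *Algorithm 1, run in exact arithmetic, issues only certificates that hold in every extension. Under (H), it issues one whenever $w^*\le w$.*

The restriction $w\le\varphi/2$ is not an artifact of the method.

**Theorem 4.** *Fix a rational $\theta\in(1/2,1)$. Deciding whether $w^*>\theta\varphi$ is NP-hard, even when $\alpha=0$, all pairs are allowed, and $C$ is a rational positive definite correlation matrix.*

## 5. EXAMPLES

The optimal bound can be much smaller than the two-variable bound. Take three variables with $\alpha=0.02$, $r_{ij}=0.26$ and $r_{ik}=r_{kj}=0.5$. The path-product test keeps $ij$, and $\varphi\approx0.279$. Solving $F_w(1/2)=0.5$ gives $w^*=0.01/(0.74\cdot0.76)\approx0.0178$.

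On the other hand, even the optimal local rule may expose none of the sparsity of the solution.

**Corollary 2.** *For every $n\ge4$ and $0\le\alpha<1/2$, there is a positive definite correlation matrix, with all pairs allowed, whose learned graph is the $n$-cycle, although each of its $\binom n2$ pairs is an edge in some extension.*

## 6. CONCLUSION

Under (H), we determined the best bound on an edge weight that follows from a principal block of a correlation matrix. The extremal models are circles, and the path-product test is the strongest local strengthening of soft-thresholding. We have not treated optimality for $\alpha\ge1/2$ or the hardness threshold for a fixed $\alpha>0$. It also remains open how many unseen variables are needed to approach the worst case.

## APPENDIX: PROOFS

### A. Preliminaries and Lemma 1

*Conditions (2).* On the feasible set, the objective is $\operatorname{tr}(SX)-\log\det X$ with $S=C-\alpha(\mathbf{11}^T-I)$. Let $E\succ0$ have unit diagonal and all other entries equal to $\max\{0,\max_{k\ne l}C_{kl}\}$. Then $\operatorname{tr}(SX)\ge\operatorname{tr}(EX)$, so a minimizer exists. It is unique by strict convexity.

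The KKT conditions require $\Sigma_{kk}=1$, and $\Sigma_{kl}\ge S_{kl}$ on allowed pairs with equality on edges. Since $\Sigma\ge0$, with $\Sigma_{kl}>0$ on edges, they are equivalent to (2).

*Identities (4).* We have $K(s)=\cosh s-\tanh t\sinh s$, so $K(0)=1$ and $K(L)=r$. Since $K''=K$, this gives $F_w(x)=K(Lx)$. Also $K(L)<1$ gives $g>0$. The formula for $\varphi-w$ restates (3).

Put $\delta=L-t$, so that $\cosh\delta=r\cosh t$. The formula for $w$ follows from

$$\frac1{\sinh L}+\frac1{\sinh g}=\frac{2\sinh t\cosh\delta}{\cosh^2t-\cosh^2\delta}=2\varphi\tanh t.$$

Because $K(g)=K(L)=r$, we obtain $w(\cosh g-r)=(\varphi-w)(\cosh L-r)=1/2$. Together with $w\sinh g=(\varphi-w)\sinh L$, this shows that

$$w\,y(-g)+(\varphi-w)\,y(L)=\frac{y(0)}{1-r^2}\tag{6}$$

for $y=\cosh$ and $y=\sinh$. Hence (6) holds for every solution of $y''=y$.

*Proof of Lemma 1.* This is the usual Green's function computation. Let $\bar K$ be the $2t$-periodic extension of $K|_{[0,2t]}$, which is even.

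If $y''=y$ on $[0,h]$, then $y'(0)=(y(h)-y(0)\cosh h)/\sinh h$. Apply row $a$ of $P$ to the values of $y=\bar K(\cdot-s_k)$. The result is $-\frac12\coth t$ times the sum of the two outward derivatives of $y$ at $s_a$. That sum is $-2\tanh t$ if $a=k$, and zero otherwise. Hence $P$ is the required inverse. It is positive definite by strict diagonal dominance. ∎

### B. Proof of Theorem 1

We construct harmonic coordinates and then use the classical fact that a minimum of harmonic functions is superharmonic.

*Coordinates.* Let $V$ be the set of indices other than $i,j$. Define vectors $p,q$ by

$$(p_i,q_i)=(1,0),\qquad(p_j,q_j)=(0,1),\qquad(Xp)_V=(Xq)_V=0.$$

They are nonnegative because $X_{VV}^{-1}\ge0$. Let $G$ be $X_{VV}^{-1}$ padded with zeros. Block inversion gives

$$(Xp)_i=(Xq)_j=\frac1{1-r^2},\qquad(Xp)_j=(Xq)_i=-\varphi,$$

$$\Sigma=pp^T+qq^T+r(pq^T+qp^T)+G.\tag{7}$$

In particular, $-\varphi=(Xq)_i\le X_{ij}$, which is the two-variable bound.

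Choose $c_k\ge0$ and $s_k\in[0,L]$ such that

$$(p_k,q_k)=\frac{c_k}{\sinh L}\,\big(\sinh(L-s_k),\ \sinh s_k\big),$$

taking $s_k=L/2$ if $c_k=0$. Then $s_i=0$, $s_j=L$ and $c_i=c_j=1$. Set $x_k=s_k/L$.

Let $X^\circ=X+w(e_ie_j^T+e_je_i^T)$, whose off-diagonal entries are still nonpositive. If $y''=y$, the vector $v_l=c_l\,y(s_l)$ equals $y(0)p+y(L)q$. Applying (6) to $y$ and to $y(L-\cdot)$ yields

$$(X^\circ v)_V=0,\qquad(X^\circ v)_i=w\,y(L-2t),\qquad(X^\circ v)_j=w\,y(2t).\tag{8}$$

*A superharmonic vector.* Fix $k$ and put $u_l=c_l\bar K(s_l-s_k)$. We claim that $Xu\ge0$.

Since $K\le1$ on $[0,2t]$ and $K\ge1$ elsewhere, $\bar K(s)=\min_{m\in\mathbb Z}K(s+2tm)$. Given an index $a$, choose $m$ so that $y(s)=K(s-s_k+2tm)$ agrees with $\bar K(s-s_k)$ at $s=s_a$. Then $y\ge\bar K(\cdot-s_k)$ everywhere. Thus $v\ge u$ and $v_a=u_a$, so $(X^\circ u)_a\ge(X^\circ v)_a$.

For $a\in V$, this gives $(Xu)_a\ge0$. For $a=i$ and $a=j$ respectively, (8) and the periodicity of $\bar K$ give

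$$(Xu)_i\ge w\,y(L-2t)-w\bar K(L-s_k)\ge0,$$

$$(Xu)_j\ge w\,y(2t)-w\bar K(-s_k)\ge0.$$

This proves the claim.

*The comparison.* By the claim, $u$ is a nonnegative combination of columns of $\Sigma$. Hence (1) gives $u_l\ge\Sigma_{kl}u_k$, that is,

$$c_k\Sigma_{kl}\le c_l\,K(|s_k-s_l|).$$

Label a given pair so that $c_k\ge c_l$. If $c_k>0$, the desired inequality follows. If $c_k=0$, then $s_k=s_l$ and it reads $\Sigma_{kl}\le1$.

*Strictness.* Suppose that $s_k=0$, $s_l=L$ and $(k,l)\ne(i,j)$. Then $q_k=p_l=0$ and $q_l>0$. On each component of the graph of $X_{VV}$, the vector $q$ is either identically zero or positive. Therefore $G_{kl}=0$, and (7) gives

$$\Sigma_{kl}=rp_kq_l=r\,\Sigma_{ki}\Sigma_{lj}<r.\qquad∎$$

### C. Proof of Lemma 2

We replace each unwanted edge of $P$ by many weak paths of length three, without changing the Schur complement on the old variables.

*The solution.* Let $Z\sim N(0,\Sigma)$, $\tau=\frac12-\alpha$ and $M=\left(\begin{smallmatrix}1&\tau\\\tau&1\end{smallmatrix}\right)$. For each old pair $kl$, let $u=-P_{kl}$, except that $u=-P_{ij}-w$ for the pair $ij$. If $u>0$, take a large integer $D$ and define $\beta,\nu>0$ by

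$$D\tau\beta^2=u\nu,\qquad\nu=1-\beta^2(1+2\tau\Sigma_{kl}+\tau^2).$$

Then $\beta^2\le u/(D\tau)$. Introduce $D$ *gadgets*, each consisting of two variables

$$(Y_1,Y_2)^T=\beta M(Z_k,Z_l)^T+\xi,\qquad\xi\sim N(0,\nu M),$$

where all noises are independent of one another and of $Z$. Call $k$ the anchor of $Y_1$ and $l$ the anchor of $Y_2$. Both variables have variance 1. Each has covariance $\varepsilon=\beta(1+\tau\Sigma_{kl})$ with its anchor, and their mutual covariance is $\eta=\tau+O(\beta^2)$.

Let $\hat\Sigma$ be the covariance of all variables, and let $\hat X=\hat\Sigma^{-1}$. Expanding the joint density shows that $\hat X$ consists of $P$ and the following contributions from each gadget:

- $(\nu M)^{-1}$ on its two variables;
- $-\beta/\nu$ between each of them and its anchor;
- $(\beta^2/\nu)M$ on $\{k,l\}$.

The $D$ gadgets therefore add exactly $u$ to $P_{kl}$. So $\hat X$ is a normalized M-matrix with $\hat X_{ij}=-w$ and no other edge between old variables.

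*The data.* Write $C$ as the Gram matrix of unit vectors $z_k$. For each gadget, put $c=\alpha+\varepsilon$ and represent its variables by

$$c\,z_k+\sqrt{1-c^2}\,f_1,\qquad c\,z_l+\sqrt{1-c^2}\,f_2.$$

Here $f_1,f_2$ are unit vectors in a new plane, orthogonal to the old vectors and to all other such planes, with

$$\langle f_1,f_2\rangle=\frac{\alpha+\eta-c^2C_{kl}}{1-c^2}.$$

As $\beta\to0$, this tends to $(\frac12-\alpha^2C_{kl})/(1-\alpha^2)$, which lies in $(0,1)$ because $\alpha<1/2$. So for small $\beta$, the vectors $f_1,f_2$ exist and are linearly independent. The resulting Gram matrix $\hat C$ has off-diagonal entries below 1 and is positive definite if $C$ is. We allow all pairs involving a new variable.

*Optimality.* We verify (2). It holds on old pairs by hypothesis. On the three edges of each gadget, $\hat C-\alpha=\hat\Sigma$ by construction.

Every remaining pair is a non-edge. It consists of a new variable with anchor $k$ and either an old variable $m\ne k$, or a variable of another gadget with anchor $m$ and parameter $c'$. Its entry in $\hat C$ is $cC_{km}$ or $cc'C_{km}$, respectively.

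If $\alpha>0$, these entries tend to $\alpha C_{km}<\alpha$ and $\alpha^2C_{km}<\alpha$. For small $\beta$ they are thresholded to zero, so (2) holds.

If $\alpha=0$, then (H) gives $C_{km}\le\Sigma_{km}$, while $c$ and $c'$ are the covariances with the anchors. Inequality (1), applied to $\hat\Sigma$, now gives (2).

Thus $\hat X$ solves the extension. We only needed every $\beta$ to lie below a constant depending on $\alpha$ and $\max_{k\ne l}C_{kl}$, so $D=O(1+u)$ suffices. ∎

### D. Proofs of Theorems 2 and 3 and the corollaries

*Theorem 2(a).* Take an extension in which $ij$ has weight greater than $w$, and choose $w'$ strictly between $w$ and that weight. Then $0<w'<\varphi$, and $\Sigma_{ij}=r$ by (2). Theorem 1 gives points with

$$r_{kl}\le\Sigma_{kl}\le F_{w'}(|x_k-x_l|)\le F_w(|x_k-x_l|).$$

For a pair other than $ij$, one of these inequalities is strict. At distance 0, we use $\Sigma_{kl}<1$. At a distance in $(0,1)$, we use $F_{w'}<F_w$. At distance 1, we use the last assertion of Theorem 1. Restricting $x$ to the old variables gives a $w$-layout.

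*Theorem 2(b) and (c).* Let $x$ be a $w$-layout with slack $\gamma>0$. Choose $w'\in(w,\varphi)$ with $F_{w'}\ge F_w-\gamma/2$. Rank the variables by position, with ranks $\pi(i)=0,\dots,\pi(j)=n-1$, and put

$$x'_k=(1-\kappa)x_k+\kappa\,\pi(k)/(n-1).$$

Distances change by at most $\kappa$. Hence $x'$ is a $w'$-layout for some $\kappa>0$ depending only on $r,w,\gamma$. Its points are at least $\kappa/(n-1)$ apart.

Apply Lemma 1 to the points $Lx'_k$, with $L$ and $t$ determined by $w'$. By (4), the resulting $P$ satisfies the hypotheses of Lemma 2 and $-P_{ij}\ge w'$. So every weight in $[0,w']$ is attained. Together with (a), this proves (b).

The matrix $P$ has at most $n$ edges, each of weight $O(n)$. The bound $D=O(1+u)$ therefore gives (c). ∎

*Theorem 3.* If $w\le\varphi/2$, then $\cosh L\le1/r$, so $F_w'(1)=L(r\cosh L-1)/\sinh L\le0$. Being strictly convex, $F_w$ decreases strictly from 1 to $r$. Condition (5) is therefore automatic when $r_{kl}<r$. Otherwise it reads $|x_k-x_l|<\ell_{kl}$, where $\ell_{kl}>0$.

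If a layout exists, summing along a path gives $d(i,j)>1$. Conversely, if $d(i,j)>1$, choose a finite $\Delta$ with $1<\Delta\le d(i,j)$. Then $x_k=\min\{1,d(i,k)/\Delta\}$ is a layout. Now apply Theorem 2. ∎

*Corollary 1.* The case $r_{ij}=0$ follows from (2). Otherwise, take $w=0$ in Theorem 3, so that $\ell_{kl}=\log r_{kl}/\log r$. A path has length at most 1 exactly when its product is at least $r$. Any path with such a product uses only pairs with $r_{kl}\ge r$. ∎

*Corollary 2.* Apply Lemma 1 to $n$ equally spaced points, and let $\Sigma=P^{-1}$. As the spacing grows, $\Sigma\to I$, so we may assume that $\Sigma+\alpha(\mathbf{11}^T-I)\succ0$.

Deleting a vertex leaves the cycle connected, so (1) is strict for distinct indices. Hence each $\Sigma_{kl}$ is positive and exceeds the product along every other path from $k$ to $l$.

Obtain $C$ from $\Sigma+\alpha(\mathbf{11}^T-I)$ by slightly decreasing the entries of nonadjacent pairs. Positive definiteness and these strict inequalities persist. By (2), $X^*=P$. By Corollary 1, every pair is an edge in some extension. ∎

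### E. Proof of Theorem 4

We reduce from 3-SAT. The constraints below resemble those of periodic scheduling [8].

Let $w=\theta\varphi$, with $r$ small and chosen later, and let $\delta=L-t$. By (4),

$$\tanh\delta=(2\theta-1)\tanh t,\qquad\cosh t=\cosh\delta/r.$$

For small $r$, therefore, $\delta$ lies between two positive constants and $t\ge3\delta$. All constants may depend on $\theta$. By Theorem 2, it suffices to encode the formula as the existence of a layout. We use the positions $s_k=Lx_k\in[0,t+\delta]$.

*Links.* Three kinds of constraint are available.

- Setting $C_{kl}=K(\ell)$ with $0<\ell\le t-\delta$ imposes $|s_k-s_l|<\ell$. We call this a *short link* of length $\ell$.
- Two short links of length $\ell/2$ through a private intermediate vertex impose the same constraint for any $\ell\le L$. We call this a *long link*.
- Setting $C_{kl}=K(t-b)$ with $0<b<\delta$ imposes $\big||s_k-s_l|-t\big|>b$. We call this a *conflict*.

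Suppose that the formula has $v$ variables, and let $\mu=\delta/(20v+10)$. A *left* vertex has coordinate $z_k=s_k/\mu$, and a *right* vertex has coordinate $z_k=(s_k-t)/\mu$.

Either kind can be confined to an interval $(a,b)$ with $1\le a<b\le20v+9$. For a left vertex, use a short link of length $b\mu$ to $i$ and a long link of length $L-a\mu$ to $j$. For a right vertex, use a short link of length $\delta-a\mu$ to $j$ and a long link of length $t+b\mu$ to $i$. A conflict with parameter $h\mu$ between opposite sides imposes $|z_k-z_l|>h$. We call $h$ its width.

*Encoding.* Number the literals $1,\dots,2v$, and give literal $a$ the slot $10a$. Create a left vertex for each variable and a right vertex for each clause. Each has a list $a_1<\dots<a_m$ of its literals.

Confine such a vertex to $(10a_1-2,\,10a_m+2)$. For consecutive entries $a<a'$ of its list, add a vertex on the opposite side, confined within distance 1 of $5(a+a')$. Join the two by a conflict of width $5(a'-a)-1$. This forces the original vertex within distance 2 of one of its slots. Each of its slots remains feasible, with the added vertices at the centers of their intervals. Finally, join each clause to its variables by conflicts of width 5.

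Given a satisfying assignment, place each variable at the slot of its false literal and each clause at the slot of a true literal. This gives a layout. Conversely, in any layout a clause cannot use the same slot as one of its variables. Declaring the literals chosen by the variable vertices false therefore satisfies the formula. Both implications survive changes of up to $0.1$ in all interval endpoints and widths.

*Completing the matrix.* Set $C_{ij}=r$. Set $C_{kl}=C_{ik}C_{il}$ for two left vertices, and $C_{kl}=C_{jk}C_{jl}$ for two right vertices. Set all remaining off-diagonal entries to zero.

These entries add no constraints. The zeros are harmless because $K>0$. For two left vertices, the short links imply

$$K(|s_k-s_l|)\ge\min\{K(s_k),K(s_l)\}>C_{ik}C_{il},$$

and the right side is symmetric.

Let $N$ be the number of vertices, so that $\mu=\Omega(1/N)$. The vertex $i$ together with the left vertices has the correlation matrix of a Gaussian star, whose edge correlations are at most $1-\Omega(\mu)$. Its inverse has entries $O(N/\mu)$, so its smallest eigenvalue is $\Omega(N^{-3})$. The same holds for $j$ and the right vertices.

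All other off-diagonal entries are $O(\sqrt r)$, since long links have length at least $t$ and conflicts have correlation below $r$. They form a matrix of norm $O(N\sqrt r)$. Hence $C\succ0$ if $r=c_0N^{-8}$ for a sufficiently small rational constant $c_0>0$.

Finally, near each argument used for a link or conflict, $|K'|\ge\sinh\mu/\cosh t=N^{-O(1)}$. We may therefore round those entries to $O(\log N)$ bits, before forming the products, while keeping the tolerance $0.1$ and positive definiteness. The reduction runs in polynomial time. ∎
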